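# Independent Audits Have a Price: Correlated Checks in Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the audit model of Ebrahimi and Franceschetti, a firm checks each fakeable feature with its own independent coin. This is harmless under linear costs, where an agent needs to fake only one feature. Under convex costs, agents spread a fake over several features, and the firm may do better by correlating its checks. We ask how much more it costs to deter a population with independent checks than with correlated ones. If each agent can fake at most $s$ features and the fine is $f$ times the value of acceptance, the worst-case ratio is exactly
$$s(1+f)\Big(1-\big(\tfrac{f}{1+f}\big)^{1/s}\Big).$$
Its limit in $s$, $(1+f)\ln(1+1/f)$, is also the exact threshold for approximating the cheapest correlated audit in polynomial time, unless P = NP. Without fines, the ratio grows with the number $m$ of features. It is $\Theta(\log m)$ for populations with polynomially many cost structures. For unrestricted populations it is $O(m^{1/3})$, and a construction from low-degree polynomials shows that it can be $2^{\Omega(\sqrt{\log m})}$, larger than every power of $\log m$.

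## 1 Introduction

An institution that scores applicants can also verify their claims. Ebrahimi and Franceschetti [9] model verification by an audit profile $p$, under which a fake on a set $S$ of features is detected with probability $1-\prod_{j\in S}(1-p_j)$. Consider a lender facing an applicant who rounds up both income and assets. Checking each claim with probability one half misses this applicant a quarter of the time. Tossing one coin to decide *which* claim to check costs the same and never misses.

The product formula is therefore a design choice. We study its cost through the *price of independence*: the inspection cost of the cheapest independent audit that deters a population, divided by that of the cheapest audit of any kind that does so.

*Paper overview and contributions.* We first describe the rents that convex costs create (Section 4). We then determine the worst-case price for every fine and every bound on the number of features an agent can fake (Theorem 5.1). A simple rule attains the bound: compute the rate that deters single-feature fakes and multiply it by a constant. When that number of features is unrestricted, no efficient algorithm has a better guarantee, even if it may correlate its checks (Theorem 6.1).

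Section 7 treats institutions that can reject a caught applicant but cannot impose a fine. Rescaling now fails, and the firm has to select some features to check every time. Selecting them by sampling loses only a logarithmic factor on populations with polynomially many cost structures, which is optimal (Theorem 7.1). For arbitrary populations we prove an upper bound of $O(m^{1/3})$ and a lower bound of $2^{\Omega(\sqrt{\log m})}$ (Theorems 7.2 and 7.3). We do not close this last gap.

*A key takeaway.* Fines substitute for coordination. With a fine equal to the value of acceptance, independent checks cost at most 39% more than the best correlated ones, however many features there are. With no fine, there is no constant bound.

## 2 Related work

*Audits in strategic classification.* Strategic classification [14] has been extended with audits of agents [10] and of feature channels [9]. The model of [9] allows convex costs, but its allocation results rest on linear ones, and its checks are always independent. Randomized audit schedules appear in [22], where the gain from each violation depends on a single marginal probability. In [16], correlation is an exogenous property of repeated tests. We are not aware of earlier bounds on the ratio studied here.

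*Correlation and marginals.* The closest general result is the correlation gap [1]. It implies that independent checks with the same marginals retain a $1-1/e$ fraction of every detection probability. It does not say what restoring the lost fraction costs, and deterrence requires restoring it. Dahan, Amin and Jaillet [8] and Matuschke [17] study when given marginals can be coupled so as to hit prescribed sets with prescribed probabilities. We impose the same kind of constraint, but forbid coupling and let the marginals change.

*Techniques.* The upper bound in Theorem 5.1 inverts an inequality used by Goemans and Williamson [13]. The matching example uses concentration of measure in the manner of Bollobás and Erdős [6]. Theorem 6.1 adapts Feige's coverage reduction [11], with the color symmetry exploited in [12, 15]. Theorem 7.2 uses the set-pair method of Bollobás [5] in the probabilistic form due to Tuza [21]. Theorem 7.3 borrows the table of lines and the list-decoding argument from low-degree testing [3, 20].

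## 3 Model

*Agents.* We follow [9], fix the classifier, and measure moves in units of score. There are $m\ge2$ channels and finitely many types. A type $t$ has a deficit $g>0$ and a set $\mathcal G_t\subseteq[m]$ of channels it can fake. Gaining $z$ honestly costs $H(z)$, with $H(z)=0$ for $z\le0$. Faking $z\geq 0$ on channel $j\in\mathcal G_t$ costs $C_j(z)$. These functions are continuous, convex, nondecreasing and zero at zero. Together with $\mathcal G_t$ they form the type's *cost structure*, which may differ across types.

Acceptance is worth $1$, rejection $0$, and being caught $-f$, where $f\ge0$ is the fine. Put
$$\Delta=1+f,\qquad r=1/\Delta .$$
As in the allocation problem of [9], honest recourse is affordable: $H(g)\le1$.

Let $\Phi_t(S)$ be the least cost of covering the deficit while faking only on $S\cap\mathcal G_t$. The rent of $S$, divided by $\Delta$, is the *threshold*
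$$\theta_t(S)=\frac{H(g)-\Phi_t(S)}{\Delta}
=\frac1\Delta\max_{z}\Big[H(g)-H\Big(g-\sum_jz_j\Big)-\sum_jC_j(z_j)\Big],\tag{1}$$
where $z\ge0$ is supported on $S\cap\mathcal G_t$. Note that $0\le\theta_t(S)\le r$.

*Audits.* An *audit scheme* $\mu$ is the law of a random set $A\subseteq[m]$ of checked channels. Agents know $\mu$ but not $A$. A fake on $S$ is detected with probability $P_\mu(S)=\Pr[A\cap S\ne\emptyset]$ and missed with probability $\overline P_\mu(S)=1-P_\mu(S)$. With ties broken in the firm's favor, type $t$ is *deterred* when
$$P_\mu(S)\ge\theta_t(S)\quad\text{for all }S.$$

For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$. Checking channel $j$ costs $\kappa_j>0$, so $\mu$ costs $K(\mu)=\sum_j\kappa_jq_j$, where $q_j=\Pr[j\in A]$. A *profile* $p\in[0,1]^m$ is the scheme that checks each $j$ independently with probability $p_j$.

Let $\mathrm{COR}$ and $\mathrm{IND}$ be the least costs of a scheme and of a profile that deter every type. When $\mathrm{COR}>0$, the price of independence is
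$$\mathrm{PoI}=\mathrm{IND}/\mathrm{COR}.$$
If the firm tolerates some gaming, our upper bounds apply to the subpopulation it chooses to deter.

**Example 3.1 (Running instance).** Let $f=0$, $g=1$, $H(z)=z$ for $z\geq0$, and $\kappa\equiv1$. Each claim can be inflated by $1/m$ for free, and further inflation costs as much as honest work. Then $\theta(S)=|S|/m$. Checking one uniformly random claim is optimal, so $\mathrm{COR}=1$. A profile needs every $p_j\ge1/m$ and, since $\theta([m])=1$, some $p_j=1$. For $m=2$ this gives $\mathrm{IND}=3/2$.

## 4 Agents' rents under convex costs

Under linear costs, $\theta_t(S)=\max_{j\in S}\theta_t(\{j\})$, so only marginals matter and $\mathrm{PoI}=1$. Under convex costs, rents can add up across channels, but no faster than that.

**Lemma 4.1 (Subadditive rents).** *Every type satisfies $\theta_t(S)\le\sum_{j\in S}\theta_t(\{j\})$. For a fixed cost structure, $\theta_t(S)$ is nondecreasing in the deficit.*

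*Proof.* The function $z\mapsto H(g)-H(g-z)$ is concave and zero at zero, hence subadditive on $z\geq 0$. By convexity of $H$, it is also nondecreasing in $g$. Apply these facts in (1). ∎

**Lemma 4.2 (Additive and tight types).**

*(i) For every $b\ge0$ with $b([m])\le r$, some type has $\mathcal G_t=\operatorname{supp}b$ and $\theta_t(S)=b(S)$ for all $S$.*

*(ii) If $P_\mu(S)\le r$, some type with $\mathcal G_t\subseteq S$ is deterred by $\mu$ and has $\theta_t(S)=P_\mu(S)$. We call it the tight type for $(\mu,S)$.*

*Proof.* For (i), take $g=1$, $H(z)=z^+$ and $C_j(z)=(z-\Delta b_j)^+$. Then $\Phi_t(S)=1-\Delta b(S)$.

For (ii), let $b_j$ be the probability that $j$ is the least element of $A\cap S$. These events are disjoint. Hence $b(S')\le P_\mu(S')$ for every $S'$, with equality at $S'=S$. ∎

Thus any detection probability up to $r$ that a scheme achieves is needed in full against some type.

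## 5 The price of independence

Define
$$\lambda_s=\frac sr\Big(1-(1-r)^{1/s}\Big),\qquad
\lambda=\sup_s\lambda_s=(1+f)\ln\Big(1+\frac1f\Big).$$
When $f=0$, we have $\lambda_s=s$ and $\lambda=\infty$.

**Theorem 5.1 (Exact price).** *Fix $f\ge0$ and $s\ge1$. Suppose that $|\mathcal G_t|\le s$ for every type, and put $d_j=\max_t\theta_t(\{j\})$. Then the profile*
$$p_j=\min\{1,\lambda_sd_j\}$$
*deters every type and costs at most $\lambda_s\,\mathrm{COR}$. The supremum of $\mathrm{PoI}$ over such populations, with $m$ unrestricted, equals $\lambda_s$, even for unit inspection costs.*

*Proof. Upper bound.* A deterring scheme has $q_j\ge d_j$, which gives the cost bound.

Fix $S\subseteq\mathcal G_t$. If $p_j=1$ for some $j\in S$, detection is certain. Otherwise, pad the product $\prod_{j\in S}(1-p_j)$ to $s$ factors with ones. The AM–GM inequality gives
$$P_p(S)\ge\psi(d(S)),\qquad\text{where }\psi(x)=1-(1-\lambda_sx/s)^s .$$
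The interval $[0,s/\lambda_s]$ contains both $r$ and $d(S)$. On it, $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(r)=r$. Hence
$$\psi(d(S))\ge\min\{d(S),r\}\ge\theta_t(S),$$
where the last step uses Lemma 4.1.

*Lower bound.* Let $n$ be large and $k=\lfloor rn/s\rfloor$. The channels are the $k$-subsets of $[n]$, each of unit cost. The scheme $\mu$ draws $i\in[n]$ uniformly and checks every channel containing $i$. It costs at most $mr/s$. For a set $S$ of at most $s$ channels,
$$P_\mu(S)=\frac1n\Big|\bigcup_{B\in S}B\Big|\le r .$$
The population consists of the tight types of all such sets.

Let $p$ deter this population. Fix $\varepsilon\in(0,r)$, and put $\pi=1-(1-r+\varepsilon)^{1/s}$ and $\mathcal B=\{B:p_B<\pi\}$. We claim that $|\mathcal B|<\varepsilon m$ once $n$ is large in terms of $\varepsilon$ and $s$.

Suppose not. Let $Z$ be the Hamming distance from a uniform channel to $\mathcal B$. View this channel as the first $k$ entries of a random permutation. A transposition changes $Z$ by at most $2$, so Azuma's inequality for permutations [2, 18] gives
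$$\Pr[Z\le\mathbb EZ-x]\le e^{-x^2/(8n)}.$$
Since $\Pr[Z=0]\ge\varepsilon$, we obtain $\mathbb EZ\le\sqrt{8n\ln(1/\varepsilon)}$.

The first $s$ blocks of length $k$ in a random permutation are disjoint channels, each uniformly distributed. So there are $s$ disjoint channels whose distances to $\mathcal B$ sum to $O(\sqrt n)$. Replace each by a nearest member of $\mathcal B$. This gives $S\subseteq\mathcal B$ with $|S|\le s$ and
$$P_\mu(S)\ge \frac{sk-O(\sqrt n)}{n}\geq r-\varepsilon .$$
But $P_p(S)<1-(1-\pi)^s=r-\varepsilon$, so the tight type for $(\mu,S)$ is not deterred. This proves the claim.

It follows that $K(p)\ge(1-\varepsilon)m\pi$, and so $\mathrm{PoI}\ge(1-\varepsilon)\pi s/r$. Let $\varepsilon\to0$. ∎

Intuitively, the correlated scheme almost never checks two channels of a nearly disjoint family at once, so it wastes almost no inspection on them. A profile could avoid such waste by concentrating on a few channels. The construction prevents this, because every sizeable set of lightly audited channels contains a nearly disjoint family.

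## 6 Computational complexity of correlated audits

Theorem 5.1 is also a $\lambda$-approximation algorithm for $\mathrm{COR}$. The next result shows that allowing the algorithm to correlate does not improve this guarantee.

**Theorem 6.1 (Independence attains the approximation threshold).** *Fix a rational $f\ge0$ and a constant $1\le\alpha<\lambda$. It is NP-hard to approximate $\mathrm{COR}$ within a factor $\alpha$. This holds for unit inspection costs and additive types, each of which can fake a number of channels bounded in terms of $\alpha$ and $f$.*

*Proof sketch.* Channels are answers in a repeated graph-coloring game. A proper coloring with randomly permuted colors yields a scheme that never checks two channels of the same type. If the graph is far from colorable, then on average over the types no scheme does noticeably better than independent checks. The full proof is in Appendix A.

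## 7 Auditing without fines

When $f=0$, Theorem 5.1 bounds the price only by $s$, which may equal $m$. In Example 3.1, multiplying the optimal marginals by any factor below $m$ fails to deter. The profiles below instead check a set $F$ of channels with certainty and the remaining channels at random. Their guarantees hold for every $f\ge0$. We use repeatedly that
$$\overline P_\mu(S)\ge1-q(S)\ge e^{-2q(S)}\qquad\text{whenever }q(S)\le\tfrac12 .\tag{2}$$

*Few cost structures.* It suffices to draw a few audits from the correlated scheme and make them permanent.

**Theorem 7.1 (Logarithmic price).** *Let $\mu$ deter a population with $N$ distinct cost structures. Put $n=\lceil4\ln(4mN)\rceil$ and $L=48\ln(m+2)$. Let $F$ be the union of $\{j:q_j>1/8\}$ and $n$ independent draws from $\mu$. Set*
$$p_j=1\quad(j\in F),\qquad p_j=1-e^{-Lq_j}\quad(j\notin F).$$
*With probability at least $1/4$, this profile deters every type and costs at most $(8+2n+L)K(\mu)$. Hence $\mathrm{PoI}=O(\log(mN))$.*

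*Conversely, the single type of Example 3.1 has $\mathrm{PoI}\ge(1-o(1))\ln m$.*

*Proof sketch.* The supports on which a type can fake almost for free are approximately described by one knapsack inequality. With constant probability, a single draw from $\mu$ meets all such supports $S$ for which $q(S)$ is small. The random checks handle the others. The full proof is in Appendix B.1.

In particular, if all agents share their cost functions, as in the basic model of [9], the worst-case price without fines is $\Theta(\log m)$.

*Arbitrary populations.* By Lemma 4.2, replacing $\mu$ against every population at $f=0$ means matching its detection probability on every set. The question thus becomes one about arbitrary random sets.

**Theorem 7.2 (Matching every detection probability).** *For every scheme $\mu$ there is a profile $p$ with $P_p(S)\ge P_\mu(S)$ for all $S\subseteq[m]$ and*
$$K(p)\le\big(7\lceil m^{1/3}\rceil+2\big)K(\mu).$$

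*Proof.* We may assume $K(\mu)>0$ and scale the costs so that $K(\mu)=1$. Put $n=\lceil m^{1/3}\rceil$ and $\pi_j=1-e^{-n\kappa_j}$. Call $S$ *critical* if
$$\overline P_\mu(S)^n<\tfrac12e^{-2n^2}\prod_{j\in S}\pi_j .$$

We claim that some $F$ with $\kappa(F)\le2n$ meets every critical set. Otherwise, take a minimal family $S_1,\dots,S_h$ of critical sets that no such $F$ meets entirely. By minimality, for each $i$ some $F_i$ of cost at most $2n$ meets every $S_l$ with $l\ne i$. It necessarily misses $S_i$.

Let $X$ contain each $j$ independently with probability $\pi_j$. The events $\{S_i\subseteq X,\ F_i\cap X=\emptyset\}$ are pairwise disjoint, because $F_i$ meets $S_l$ for $l\neq i$. Therefore
$$1\ge\sum_ie^{-n\kappa(F_i)}\prod_{j\in S_i}\pi_j>2\sum_i\overline P_\mu(S_i)^n .$$
So the union of $n$ independent draws from $\mu$ meets every $S_i$ with probability greater than $1/2$. By Markov's inequality, it costs at most $2n$ with probability at least $1/2$. Some outcome does both, a contradiction. This proves the claim.

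Set $p_j=1$ on $F$. Elsewhere set $p_j=1-e^{-y_j}$, where
$$y_j=(4n+2)q_j+\tfrac1n\ln(1/\pi_j).$$
Sets meeting $F$ are always detected. For $S$ disjoint from $F$, we need $y(S)\ge-\ln\overline P_\mu(S)$. If $q(S)\le1/2$, this follows from (2). Otherwise, since $S$ is not critical,
$$-\ln\overline P_\mu(S)\le2n+1+\tfrac1n\sum_{j\in S}\ln(1/\pi_j)\le y(S).$$

Finally, $\ln(1/\pi_j)\le1/(e^{n\kappa_j}-1)\le1/(n\kappa_j)$. Hence $K(p)\le2n+(4n+2)+m/n^2\le7n+2$. ∎

Theorem 7.1 and the analogy with set cover suggest that the right factor here is $\log m$. It is not.

**Theorem 7.3 (The price is not polylogarithmic).** *Let $f=0$. For every integer $d\ge3$ there is an instance with unit inspection costs, at most $2^{13d^2}$ channels, and $\mathrm{PoI}>2^{d-4}$. Hence the worst-case price with $m$ channels is at least $2^{\Omega(\sqrt{\log m})}$.*

*Proof sketch.* The scheme draws a secret polynomial. A channel is a guess at its restriction to a line, and exactly the correct guesses are checked. Given a cheap profile, we construct a lightly audited support that the scheme misses only if $2^d$ independent values of the secret all fall in short lists. The full proof is in Appendix B.2.

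## 8 Discussion and Conclusion

The cost of auditing features independently depends on the fine, on how widely an agent can spread a fake, and on the diversity of the population. With a positive fine, inflating the single-channel deterrence rates of [9] gives the best guarantee available in polynomial time. Without a fine, mandatory checks combined with spot checks are within a logarithmic factor of optimal when the number of cost structures is polynomial.

Our lower bounds use piecewise linear costs with a free allowance. They survive sufficiently small perturbations, for instance to strictly convex costs. Indeed, $\mathrm{IND}$ is lower semicontinuous in the thresholds by compactness, and $\mathrm{COR}$ is upper semicontinuous because one can mix in a full inspection. They are nevertheless worst-case statements. By Theorems 5.1 and 7.1, a superlogarithmic price requires both an almost zero fine and superpolynomially many cost structures.

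The main open question is whether the factor in Theorem 7.2 can be reduced to $m^{o(1)}$. We have also not treated false accusations or credit for catching undeterred gamers.

## References

1. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.
2. K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 1967.
3. S. Arora, M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 2003.
4. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 1980.
5. B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 1965.
6. B. Bollobás, P. Erdős. On a Ramsey–Turán type problem. *J. Combin. Theory B*, 1976.
7. G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 1957.
8. M. Dahan, S. Amin, P. Jaillet. Probability distributions on partially ordered sets and network interdiction games. *Math. Oper. Res.*, 2022.
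9. R. Ebrahimi, M. Franceschetti. Strategic classification has a missing lever: audit risk. arXiv:2609.22534, 2026.
10. A. Estornell, S. Das, Y. Vorobeychik. Incentivizing truthfulness through audits in strategic classification. *AAAI*, 2021.
11. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
12. U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 2002.
13. M. Goemans, D. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, 1994.
14. M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
15. S. Khot, R. Lipton, E. Markakis, A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 2008.
16. Q. Lin, N. Ding, L. Duan, J. Huang. Strategic auditing for machine unlearning compliance. arXiv:2602.14553, 2026.
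17. J. Matuschke. Decomposing probability marginals beyond affine requirements. *IPCO*, 2024.
18. B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 1979.
19. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
20. R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.
21. Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs Combin.*, 1987.
22. Optimal auditing with shared-evidence in static and strategic settings. arXiv:2612.38814, 2026.

## Appendix A Computational proofs

### Proof of Theorem 6.1

We use two known results.

- For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic [12].
- If a two-prover game has bounded answer sets and value bounded away from $1$, the value of its $u$-fold parallel repetition tends to $0$ as $u\to\infty$, uniformly over such games [19].

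In the coloring game, the first prover receives a random edge and names one of its six proper colorings. The second receives a random endpoint and names a color. They win if they agree. For any $\eta>0$, a constant number $u$ of repetitions makes the value at most $\eta$ on every negative instance.

*Constants.* Put $C=\alpha r$. Since $\alpha<\lambda$, we have $e^{-C}>1-r$. Choose an integer $k\geq 2$, then $M$, then $\eta$, so that
$$(1-1/k)^{kC}-kC/M-k^2M^2\eta>1-r .\tag{3}$$

*The instance.* A channel is a pair $(v,\sigma)$, where $v$ is a $u$-tuple of edges and $\sigma$ is one of its $s=6^u$ answers. Let $n$ be the number of tuples $v$.

Take any $u$-tuple $w$ of vertices, any edge tuples $v_1,\dots,v_k$ coordinatewise incident to $w$, and any map $\chi:[3]^u\to[k]$. Form the set
$$S=\{(v_i,\sigma):i\in[k],\ \chi(\sigma|_w)=i\}.$$
Each element of $[3]^u$ contributes its own $2^u$ channels, so $|S|=s$. For each such $S$, include the additive type with $b_j=r/s$ on $S$. The instance has polynomial size.

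*Completeness.* Fix a proper coloring and apply an independent uniform permutation of the colors in each of the $u$ coordinates. This assigns consistent answers to all tuples. With probability $r$, check the channel of the assigned answer for every $v$. Otherwise check nothing.

Each channel is checked with probability $r/s$. At most one channel of any set $S$ above is checked, because the answer at $w$ determines the index $i$. Thus $P_\mu(S')=r|S'|/s$ for all $S'\subseteq S$, and $\mathrm{COR}\le rn$.

*Soundness.* On a negative instance, let $\mu$ cost at most $Cn$. Draw $A\sim\mu$, a uniform $w$, independent uniform $v_1,\dots,v_k$ incident to $w$, and a uniform $\chi$. Write $A_v=\{\sigma:(v,\sigma)\in A\}$. By regularity each $v_i$ is uniform, so $\mathbb E|A_{v_i}|\le C$.

Say that $i\ne i'$ *collide* if some answers in $A_{v_i}$ and $A_{v_{i'}}$ have the same restriction to $w$. For fixed $A$, consider the following strategies. The first prover answers a random element of $A_v$. The second samples $v'$ incident to $w$ and restricts a random element of $A_{v'}$. Either answers arbitrarily if its set is empty.

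These strategies win with probability at most $\eta$. Hence a given pair collides, with both sets of size at most $M$, with probability at most $M^2\eta$. By Markov's inequality and a union bound, some pair collides with probability at most $kC/M+k^2M^2\eta$.

When no pair collides, $A$ misses $S$ with probability at least $(1-1/k)^{\sum_i|A_{v_i}|}$ over $\chi$. Jensen's inequality and (3) now give $\Pr[A\cap S=\emptyset]>1-r$. So some $S$ has $P_\mu(S)<r$, and its type is not deterred. Therefore $\mathrm{COR}>\alpha rn$. ∎

## Appendix B Proofs for auditing without fines

### B.1 Proof of Theorem 7.1

A *knapsack family* is a family $\mathcal H=\{S:b(S)\ge\beta\}$ with $b\ge0$. Put $M=m+2$. Write $\sigma_t(S)=1-\theta_t(S)$ for the largest miss probability that deters type $t$ on $S$.

**Lemma B.1.** *For every type $t$ and $\varepsilon>0$, there is a knapsack family $\mathcal H$ such that*
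$$\sigma_t(S)\le\varepsilon\ \Longrightarrow\ S\in\mathcal H\ \Longrightarrow\ \sigma_t(S)\le M\varepsilon .$$

*Proof.* We have $\sigma_t(S)=\sigma_0+\Phi_t(S)/\Delta$, where $\sigma_0=1-H(g)/\Delta\ge0$. If $\sigma_0>\varepsilon$, take the empty family.

Otherwise, let $b_j$ be the largest $z\in[0,g]$ with $C_j(z)\le\Delta\varepsilon$, with $b_j=0$ outside $\mathcal G_t$. Define $b_0$ in the same way from $H$, and put $\beta=g-b_0$.

If $\sigma_t(S)\le\varepsilon$, each component of an optimal move costs at most $\Delta\varepsilon$, so $b_0+b(S)\ge g$. Conversely, this inequality gives $\Phi_t(S)\le(m+1)\Delta\varepsilon$, and hence $\sigma_t(S)\le M\varepsilon$. ∎

**Lemma B.2.** *Let $F_0=\{j:q_j>1/8\}$ and let $\tau\ge1$ be an integer. Suppose that $\overline P_\mu(S)\le\frac14M^{-4\tau}$ for every $S$ in a knapsack family $\mathcal H$. Then, with probability at least $1/4$ over $A\sim\mu$, every $S\in\mathcal H$ disjoint from $F_0\cup A$ has $q(S)\ge\tau/4$.*

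*Proof.* As in the greedy rule for knapsack [7], order the channels outside $F_0$ by nonincreasing $b_j/q_j$, placing those with $q_j=0$ first. Let $U$ be the longest prefix with $q(U)\le\tau$. Each of the following events has probability at most $1/4$.

1. $|A\cap U|>4\tau$. This follows from Markov's inequality.
2. $q(A\cap U)>q(U)/2$. Here the mean is $\sum_{j\in U}q_j^2\le q(U)/8$.
3. $|A\cap U|\le4\tau$ and $U\setminus A\in\mathcal H$. There are at most $M^{4\tau}$ possible values of $A\cap U$, and each requires $A$ to miss a fixed member of $\mathcal H$.

Suppose that none occurs, and put $V=U\setminus A$. Then $V\notin\mathcal H$ and $q(V)\ge q(U)/2$.

Let $S\in\mathcal H$ avoid $F_0\cup A$. Then $b(S)>b(V)$, so $S\setminus V$ is nonempty, and it lies outside $U$. Thus $U$ is a proper prefix, and $q(U)>\tau-1/8\ge\tau/2$.

Let $\xi\ge0$ be the ratio $b_j/q_j$ of the first channel after $U$. By the ordering,
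$$0<b(S\setminus V)-b(V\setminus S)\le\xi\,\big(q(S)-q(V)\big).$$
Hence $q(S)>q(V)\ge\tau/4$. ∎

*Upper bound.* By Lemma 4.1, it suffices to deter the type with the largest deficit in each cost structure. Let $\tau$ range over $1,2,4,\dots,2^{\lceil\log_2m\rceil}$, which is at most $m$ values. For each of the $N$ types and each $\tau$, take the family of Lemma B.1 with $\varepsilon=M^{-6\tau}$. Because $\mu$ deters the type, every member of this family satisfies
$$\overline P_\mu(S)\le M^{1-6\tau}\le\tfrac14M^{-4\tau}.$$

Except with probability $mN(3/4)^n\le1/4$, for each family at least one of the $n$ draws satisfies the conclusion of Lemma B.2. With probability at least $1/2$, the draws cost at most $2nK(\mu)$ in total. Assume both events, which has probability at least $1/4$. The cost bound follows from $\kappa(F_0)\le8K(\mu)$ and $1-e^{-Lq_j}\le Lq_j$.

It remains to show $e^{-Lq(S)}\le\sigma_t(S)$ for every $S$ disjoint from $F$. There are three cases.

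- If $q(S)\le1/2$, this follows from (2) and $\overline P_\mu(S)\le\sigma_t(S)$.
- If $q(S)>1/2$ and $\sigma_t(S)>M^{-6}$, it follows from $e^{-L/2}=M^{-24}$.
- Otherwise, take the largest listed $\tau$ with $\sigma_t(S)\le M^{-6\tau}$. Then $S$ belongs to the corresponding family, so $q(S)\ge\tau/4$. Since $q(S)\le m/8$, this $\tau$ is not the last value in the list. Therefore $\sigma_t(S)>M^{-12\tau}\ge e^{-Lq(S)}$.

*Lower bound.* Suppose that a profile of cost $c\le\ln m$ deters the type of Example 3.1. Put $\varepsilon=1/\ln m$ and $S=\{j:p_j\le\varepsilon\}$. At most $c/\varepsilon\le\ln^2m$ channels lie outside $S$. For large $m$, deterrence on $S$ gives
$$e^{-c/(1-\varepsilon)}\le\prod_{j\in S}(1-p_j)\le1-\frac{|S|}m\le\frac{\ln^2m}{m}.$$
Thus $c\ge(1-o(1))\ln m$. ∎

### B.2 Proof of Theorem 7.3

*The instance.* Put $R=2^d$, and let $\mathbb F$ be a field of prime order $Q\in[R^4,2R^4]$. A channel is a pair $(\ell,h)$, where $\ell$ is an affine line in $\mathbb F^d$ and $h:\ell\to\mathbb F$ is a polynomial of degree at most $d$. There are at most $Q^{2d-1}$ lines, so $m\le Q^{3d}\le2^{13d^2}$.

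The scheme $\mu$ draws a uniformly random multilinear polynomial $x$ in $d$ variables and checks $(\ell,x|_\ell)$ for every line $\ell$. Its cost is the number of lines. The population consists of the tight types for $(\mu,S)$, over all sets $S$.

For a profile $p$, put $W(\ell)=\sum_hp_{\ell,h}$. Suppose that $K(p)\le(R/16)K(\mu)$, so the average of $W$ over lines is at most $R/16$. We find a set $S$ with $\overline P_p(S)>\overline P_\mu(S)$. Then $p$ fails to deter the tight type of $S$, which proves the theorem.

*Step 1 (lists at points).* Call a channel *heavy* if its rate exceeds $1/2$. For each point $a$, fix a line $\ell_a$ through $a$ that minimizes $W$. Call $a$ *good* if $W(\ell_a)\le R/2$. Put
$$\Lambda_a=\{h(a):(\ell_a,h)\text{ is heavy}\}$$
for good $a$, and $\Lambda_a=\emptyset$ otherwise. In both cases $|\Lambda_a|\le R$.

*Step 2 (lists on lines).* Call $(\ell,h)$ *popular* if $h(a)\in\Lambda_a$ for at least $Q/R$ points $a\in\ell$. Each line carries fewer than $J=2R^2$ popular channels.

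To see this, note that the set $\{(a,c):a\in\ell,\ c\in\Lambda_a\}$ has at most $QR$ elements. The graph of a popular polynomial contains at least $Q/R$ of them, and two such graphs share at most $d$. If there were $J$ popular polynomials, inclusion–exclusion would give
$$JQ/R-J^2d/2\le QR,$$
that is, $Q\le2dR^3$. This is false, because $Q\geq R^4$ and $R>2d$.

Let $Z_\ell$ be the set of $h$ for which $(\ell,h)$ is heavy or popular. Then $|Z_\ell|\le2R^2+2W(\ell)$.

*Step 3 (the support).* Draw $a$ uniformly. Then draw $b_1,\dots,b_R$ independently and uniformly from $\mathbb F^d\setminus\{a\}$, and let $\ell_i$ be the line through $a$ and $b_i$. Define $S=S_0\cup S_1$ by
$$S_0=\{(\ell_a,h):(\ell_a,h)\text{ is not heavy}\},$$
$$S_1=\{(\ell_i,h):i\le R,\ h\notin Z_{\ell_i},\ h(a)\in\Lambda_a\}.$$
The set $S$ contains no heavy channel.

Each $\ell_i$ is a uniform line, and given $\ell_i$, the point $a$ is uniform on it. Each of the following properties fails with probability at most $1/8$. For the first three we use Markov's inequality.

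1. *The point $a$ is good.* We have $\mathbb EW(\ell_a)\le\mathbb EW(\ell_1)\le R/16$.
2. *$\sum_iW(\ell_i)\le R^2/2$.* The mean is at most $R^2/16$.
3. *$p(S_1)\le R/2$.* Given $\ell_i$, each $h\notin Z_{\ell_i}$ satisfies $h(a)\in\Lambda_a$ with probability less than $1/R$. So $\mathbb E\,p(S_1)\le\sum_i\mathbb EW(\ell_i)/R\le R/16$.
4. *The map $x\mapsto(x(b_1),\dots,x(b_R))$ is a bijection from multilinear polynomials to $\mathbb F^R$.* The domain has dimension $R$. Given $a,b_1,\dots,b_{i-1}$, fix a nonzero multilinear polynomial vanishing at $b_1,\dots,b_{i-1}$. A nonzero polynomial of degree at most $d$ vanishes on at most a $d/Q$ fraction of $\mathbb F^d$ [4], so this one vanishes at $b_i$ with probability at most $2d/Q$. Thus every step lowers the dimension of the kernel, except with total probability $2dR/Q<1/8$.

Fix $a,b_1,\dots,b_R$ satisfying all four properties.

*Step 4 (comparison).* Properties 1 and 3 give $p(S)\le R$. All rates on $S$ are at most $1/2$, so
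$$\overline P_p(S)\ge e^{-2R}.$$

Now suppose that the audit generated by $x$ misses $S$. Since it misses $S_0$, the channel $(\ell_a,x|_{\ell_a})$ is heavy, and so $x(a)\in\Lambda_a$. Since it also misses $S_1$, we have $x|_{\ell_i}\in Z_{\ell_i}$ for every $i$.

By property 2, this confines each $x(b_i)$ to a fixed set of at most $3R^2$ values. By property 4, the values $x(b_i)$ are independent and uniform. As $R\ge8>e^2$, we conclude that
$$\overline P_\mu(S)\le(3R^2/Q)^R\le R^{-R}<e^{-2R}\le\overline P_p(S).$$

The bound for general $m$ follows by adding unused channels. ∎
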